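\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{booktabs}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rgphom}{\textsc{RGPHom}}
\newcommand{\HOM}{\textsc{Hom}}

\title{Navigational homomorphisms to directed trees:\\ hardness starts at four leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study navigational homomorphisms between regular graph patterns whose arcs are all labeled $a$ or $a^+$. Beaudou, Foucaud, Madelaine, Nourine, Padmanabha and Richard showed that their existence can be decided in polynomial time when the target is a directed path, and asked whether this extends to directed trees. Unless P${}={}$NP, it does not: the problem is NP-complete for a fixed tree with 22 vertices, four leaves and two arcs labeled $a^+$. The last two numbers cannot be lowered, as the problem is polynomial for all trees with at most three leaves or at most one such arc.

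More generally, we classify the shapes of trees, where the shape is what remains after suppressing the vertices with one child. For two infinite families and two further shapes, every target is polynomial. Each other shape has an NP-complete target. We also show that for every directed tree the problem is NP-complete or is solved by path consistency, according to a criterion that can be tested in polynomial time. Path consistency cannot be replaced by arc consistency here.
\end{abstract}

\section{Introduction}

Queries to graph databases often ask for a path between two nodes rather than for a single arc. A conjunction of such conditions can be drawn as a \emph{regular graph pattern} (RGP), a digraph with a regular expression on each arc~\cite{RBV17}. To compare two such queries, Beaudou, Foucaud, Madelaine, Nourine, Padmanabha and Richard~\cite{source} use \emph{navigational homomorphisms}, or \emph{n-homomorphisms}. An n-homomorphism of $P$ to $Q$ is a vertex-mapping $f$ such that each arc $(x,y)$ of $P$ is witnessed by a walk of $Q$ from $f(x)$ to $f(y)$. The concatenation of the languages on the walk must be contained in the language on the arc. Such a mapping certifies that the query $Q$ is contained in the query $P$.

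\paragraph{Child and descendant constraints.}
Throughout this paper, \emph{all arc-labels of both inputs and targets are in $\{a,a^+\}$}. These labels correspond to the child and descendant axes of XPath. For a fixed target $Q$, we consider the following problem.

\begin{center}
\framebox{\begin{minipage}{0.7\textwidth}
\rgphom($Q$)\\
Instance: An RGP $P$ with arc-labels in $\{a,a^+\}$.\\
Question: Is there an n-homomorphism of $P$ to $Q$?
\end{minipage}}
\end{center}

It is shown in~\cite{source} that this is a constraint satisfaction problem (CSP) with a finite template, so it is polynomial or NP-complete~\cite{B17,Z17}. It is also shown there to be polynomial whenever $Q$ is a directed path. The conclusion of~\cite{source} asks whether the same is true whenever $Q$ is a \emph{directed tree}, that is, a rooted tree with all arcs pointing away from the root.

\paragraph{Earlier work on trees.}
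If the input is a directed tree too, the problem is polynomial, as shown by Miklau and Suciu~\cite{MS04}. Two kinds of hard trees are known. Trees with arbitrarily oriented arcs can have an NP-complete homomorphism problem, already on 20 vertices~\cite{BBSW23}. Closer to our setting, Gottlob, Koch and Schulz~\cite[Theorem~5.1]{GKS06} proved that conjunctive queries with child and descendant axes are NP-complete to evaluate on a fixed rooted tree with \emph{vertex-labels}. These labels are essential to their construction: all arcs of their tree are child arcs, so without the labels it folds onto its longest path. In the question of~\cite{source}, branches can be told apart only by their lengths and by the positions of their $a^+$-arcs.

\paragraph{Our results.}
We give an NP-complete directed tree with four leaves and two $a^+$-arcs, which answers the question in the negative unless P${}={}$NP. We then determine for which shapes of trees the theorem on paths survives.

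A \emph{fork} is a vertex with at least two children. The \emph{shape} of a directed tree is the rooted tree formed by its forks and leaves under the ancestor order. Let $S_1$ be a single vertex, let $S_k$ be a root with $k\geq 2$ leaves as children, and let $(\sigma_1,\ldots,\sigma_m)$ be a root with subtrees $\sigma_1,\ldots,\sigma_m$.

\begin{definition}\label{def:tame}
The \emph{tame} shapes are $S_k$ for $k\geq1$, $(S_k,S_1)$ for $k\geq2$, $(S_2,S_2)$ and $(S_2,S_1,S_1)$.
\end{definition}

All shapes with at most three leaves are tame. We prove that every target of tame shape is polynomial, and that each other shape has an NP-complete target.

A shape that is not tame still has polynomial targets, so we also classify individual trees. For each directed tree $Q$, the problem \rgphom($Q$) is NP-complete or is solved by path consistency, and the criterion separating the two cases can be tested in time polynomial in $Q$. The proof uses the absorption theory of Barto and Kozik~\cite{BK12}. Bul\'in~\cite{Bu18} used that theory to prove a statement of the same kind for classic homomorphisms to special oriented trees, where there is no descendant relation. Table~\ref{tab:results} lists our results.

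\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Target $Q$} & \textbf{\rgphom($Q$)} & \textbf{Reference}\\
\midrule
Any directed path & polynomial & \cite{source}\\
Any tree of tame shape & solved by arc consistency & Corollary~\ref{cor:tame}\\
Any tree with at most one $a^+$-arc & solved by arc consistency & Corollary~\ref{cor:one}\\
\midrule
A tree with four leaves and two $a^+$-arcs & NP-complete & Theorem~\ref{thm:small}\\
Some tree of each shape that is not tame & NP-complete & Theorem~\ref{thm:shapes}\\
\midrule
Any tree & NP-complete or solved by path consistency & Theorem~\ref{thm:dichotomy}\\
A tree with four leaves & polynomial, not solved by arc consistency & Theorem~\ref{thm:notAC}\\
\bottomrule
\end{tabular}
\caption{Directed tree targets. Inputs and targets have arc-labels in $\{a,a^+\}$.}
\label{tab:results}
\end{table}

\paragraph{Structure of the paper.}
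Section~\ref{sec:prelim} fixes notation and states the known results that we use. Section~\ref{sec:small} presents the hard tree with four leaves. The polynomial cases are in Section~\ref{sec:poly}, and Section~\ref{sec:shapes} completes the classification of shapes. Section~\ref{sec:dichotomy} deals with individual trees, and Section~\ref{sec:conclusion} gives some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tree RGPs}

A \emph{tree RGP} is an RGP whose underlying digraph is a directed tree. In a tree RGP $Q$, we write $x\to y$ if $(x,y)$ is an arc labeled $a$, and $x<y$ if $x$ is a proper ancestor of $y$. In the latter case we say that $x$ is \emph{above} $y$ and $y$ is \emph{below} $x$. The \emph{depth} $d(x)$ is the distance from the root to $x$, and the \emph{root path} of $x$ is the path from the root to $x$.

The language of a walk is contained in $\{a\}$ exactly when the walk is a single $a$-arc. It is contained in $L(a^+)$ exactly when the walk is nonempty. Hence, as observed in~\cite{source}, \rgphom($Q$) is the classic homomorphism problem \HOM($D(Q)$) for the structure
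\[
D(Q)=(V(Q);\to,<).
\]
In particular, it is in NP. We describe an input as a set of \emph{variables} with \emph{constraints} $x\to y$ and $x<y$, and call its n-homomorphisms \emph{solutions}. Since all walks in a directed tree are paths, our results also hold for the non-injective trail and simple path semantics of~\cite{source}.

A \emph{block} is a connected component of $Q$ after deleting its $a^+$-arcs. A \emph{$k$-run} is a directed path with $k$ vertices and only $a$-arcs. The path of \emph{type} $(r_1,\ldots,r_n)$ consists of an $r_1$-run, \ldots, an $r_n$-run, joined in this order by $a^+$-arcs. In a type, $r^n$ stands for $n$ consecutive entries equal to $r$.

To \emph{hang a tail} of type $\tau$ from a vertex of a target is to add a path of type $\tau$ and an $a^+$-arc from that vertex to the start of the path. In an input, to \emph{require $\tau$ below} a variable $y$ is to do the same at $y$. To \emph{require $\tau$ above} $y$ is to add a path of type $\tau$ and an $a^+$-arc from its last vertex to $y$. For example, requiring $(1^h)$ above $y$ expresses $d(y)\geq h$.

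\subsection{Cores and consistency algorithms}

A structure is a \emph{core} if all its endomorphisms are bijective. Every finite structure retracts onto a core, which is unique up to isomorphism.

\begin{lemma}\label{lem:core}
For a tree RGP $Q$, the core of $D(Q)$ is $D(Q')$ for a subtree $Q'$ of $Q$, computable in polynomial time.
\end{lemma}
\begin{proof}
An endomorphism that fixes a vertex maps the chain of its ancestors increasingly into itself, and so fixes them all. Thus the image of a retraction is closed under ancestors. It follows that $D(Q)$ fails to be a core if and only if $Q$ maps to $Q-\ell$ for some leaf $\ell$. As the source is a tree, this can be tested by dynamic programming. We delete such leaves one at a time while possible.
\end{proof}

For a binary relation $\rho$ and sets $X,Y$, write $X\mathrel\rho Y$ if every $x\in X$ is related to some $y\in Y$, and every $y\in Y$ has some $x\in X$ related to it. \emph{Arc consistency} computes the largest lists $L(x)$ with $L(x)\mathrel\rho L(y)$ for each constraint $x\mathrel\rho y$. \emph{Path consistency}, also known as $(2,3)$-consistency, keeps a list of allowed pairs of values for each pair of variables, and repeatedly deletes pairs that do not extend to some third variable.

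Each algorithm rejects if a list becomes empty. Both run in time polynomial in the sizes of the input and the target, and neither rejects a YES-instance. We say that the algorithm \emph{solves} a problem if it rejects all NO-instances. This property holds for a target if and only if it holds for its core.

A \emph{set function} for $Q$ is a map $F$ from the nonempty subsets of $V(Q)$ to $V(Q)$ such that $X\to Y$ implies $F(X)\to F(Y)$, and $X<Y$ implies $F(X)<F(Y)$.

\begin{theorem}[\cite{FV98,DP99}]\label{thm:AC}
Arc consistency solves \HOM($D(Q)$) if and only if $Q$ has a set function.
\end{theorem}

\subsection{Polymorphisms}

This subsection is needed only in Section~\ref{sec:dichotomy}. A \emph{polymorphism} of a structure $D$ is a homomorphism $f$ of a power $D^n$ to $D$. It is \emph{idempotent} if $f(x,\ldots,x)=x$. It is a \emph{weak near-unanimity} (WNU) polymorphism if, in addition, $n\geq2$ and $f(y,x,\ldots,x)=f(x,y,x,\ldots,x)=\cdots=f(x,\ldots,x,y)$.

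Let $D$ be a finite core with relations of arity at most two, and let $D^*$ be $D$ with all singletons added as unary relations. A relation is \emph{definable} if it can be obtained from the relations of $D^*$ and equality by conjunction and existential quantification. A nonempty relation is definable if and only if all idempotent polymorphisms of $D$ preserve it~\cite{G68,BKKR69}.

A nonempty definable subset $B'$ of a definable set $B$ \emph{absorbs} $B$ if some idempotent polymorphism takes its value in $B'$ whenever all its arguments are in $B$ and at most one is outside $B'$. We call $B$ \emph{absorption-free} if no proper subset absorbs it.

\begin{theorem}[\cite{BJK05,MM08}]\label{thm:noWNU}
If $D$ has no WNU polymorphism, then \HOM($D$) is NP-complete.
\end{theorem}

\begin{theorem}[Barto and Kozik {\cite[Theorem~2.3]{BK12}}]\label{thm:absorption}
Suppose that $D$ has a WNU polymorphism. Let $B_1,B_2$ be absorption-free definable sets and let $\rho\subseteq B_1\times B_2$ be definable. If the bipartite graph with sides $B_1,B_2$ and edge set $\rho$ is connected, then $\rho=B_1\times B_2$.
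\end{theorem}

\begin{theorem}[\cite{BK14,Ba16,V09}]\label{thm:affine}
Suppose that $D$ has a WNU polymorphism and that path consistency does not solve \HOM($D^*$). Then there are a definable set $B$, a nontrivial abelian group $\Gamma$ and a surjection $\pi:B\to\Gamma$ with the following properties.
\begin{itemize}
\item[(a)] For each $n$-ary idempotent polymorphism $f$, there are endomorphisms $\alpha_1,\ldots,\alpha_n$ of $\Gamma$, whose sum is the identity, such that $\pi(f(b_1,\ldots,b_n))=\sum_i\alpha_i\pi(b_i)$ for all $b_1,\ldots,b_n\in B$.
\item[(b)] The map $\pi$ is constant on each definable proper subset of $B$.
\end{itemize}
\end{theorem}

This combines the bounded width theorem~\cite{BK14,Ba16} with~\cite[Proposition~3.1]{V09}. Together they give a subalgebra $B$ with an affine quotient $\Gamma$ whose proper subalgebras are singletons. Taking $B$ minimal among the subalgebras that map onto $\Gamma$ gives~(b).

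\begin{theorem}[\cite{BK14,Ba16,KKVW15}]\label{thm:34}
Path consistency solves \HOM($D^*$) if and only if $D$ has a ternary WNU polymorphism $f$ and a $4$-ary WNU polymorphism $g$ with $f(y,x,x)=g(y,x,x,x)$ for all $x,y$.
\end{theorem}

\section{An NP-complete tree with four leaves}\label{sec:small}

Let $Q_1$ be the tree RGP of Figure~\ref{fig:small}. It consists of the four directed paths
\[
p_0\cdots p_4,\qquad u_3\cdots u_7,\qquad v_2\cdots v_8,\qquad w_1\cdots w_5
\]
and the arcs $(p_2,u_3)$, $(p_1,v_2)$ and $(p_0,w_1)$. The arcs $(p_2,u_3)$ and $(v_3,v_4)$ are labeled $a^+$, and all others are labeled $a$. The index of a vertex is its depth.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=1.35cm,y=0.95cm,
 vx/.style={draw,circle,fill,inner sep=0.6mm},
 ar/.style={->,>=latex,line width=0.35mm}]
\foreach \i in {0,...,4} {\node[vx,label=above:$p_{\i}$] (p\i) at (\i,0) {};}
\foreach \i in {3,...,7} {\node[vx,label=below:$u_{\i}$] (u\i) at (\i,-1) {};}
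\foreach \i in {2,...,8} {\node[vx,label=below:$v_{\i}$] (v\i) at (\i,-2) {};}
\foreach \i in {1,...,5} {\node[vx,label=below:$w_{\i}$] (w\i) at (\i,-3) {};}
\foreach \s/\e in {p0/p1,p1/p2,p2/p3,p3/p4,u3/u4,u4/u5,u5/u6,u6/u7,p1/v2,v2/v3,v4/v5,v5/v6,v6/v7,v7/v8,p0/w1,w1/w2,w2/w3,w3/w4,w4/w5} {\draw[ar] (\s)--(\e);}
\draw[ar,double] (p2)--(u3);
\draw[ar,double] (v3)--(v4);
\end{tikzpicture}
\caption{The tree $Q_1$. Its two $a^+$-arcs are drawn with double lines.}
\label{fig:small}
\end{figure}

We give the vertices $u_i$, $v_i$ and $w_i$ with $i\geq5$ the \emph{colours} $U$, $V$ and $W$, respectively. Thus a vertex is coloured exactly when its depth is at least~$5$. The leaves $u_7$, $v_8$ and $w_5$ are the \emph{representatives} of the three colours.

The reduction rests on a choice that is available to a run of the input. If it can be placed at the root, its first vertex is above everything else. If an $a^+$-arc is in the way, the run has to move down into one branch, and it takes along every variable constrained to be below its first vertex. We use three gadgets on variables $y,z$, each with its own new variables $g_i$:
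\[
\begin{array}{llll}
I_U(y,z): & g_0\to g_1\to g_2\to g_3, & g_3<y, & g_0<z;\\
I_V(y,z): & g_0\to g_1\to g_2\to g_3\to g_4, & g_2<y, & g_0<z;\\
I_W(y,z): & g_0<g_1, & g_1<y, & g_1<z.
\end{array}
\]
For a colour $X$, let $J_X(y,z)$ consist of $I_X(y,z)$ and $I_X(z,y)$.

\begin{lemma}\label{lem:gadgets}
Let $X$ be a colour and let $y,z$ be coloured vertices. If $J_X(y,z)$ is satisfiable, then both or neither of $y,z$ have colour $X$. The converse holds when $y$ and $z$ are representatives.
\end{lemma}
\begin{proof}
For the first claim, suppose that $I_X(y,z)$ is satisfied and $y$ has colour $X$. We show that $z$ has colour $X$.

If $X=U$, then $g_0\cdots g_3$ is a $4$-run on the root path of $y$. It does not fit in $p_0p_1p_2$, so $u_3\leq g_0<z$. If $X=V$, then $g_2$ is above $y$ and is the middle vertex of a $5$-run. None of $p_0,p_1,v_2,v_3$ is the middle of a $5$-run, so $v_4\leq g_2$, and hence $v_4\leq g_0<z$. If $X=W$, then $g_1$ is above $y$ and is not the root, so $w_1\leq g_1<z$.

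For the converse, by symmetry it suffices to satisfy $I_X(y,z)$. For $X=W$, take $g_0=p_0$, and take $g_1=w_1$ if both vertices have colour $W$ and $g_1=p_1$ otherwise. For $X=U$ or $X=V$, if both vertices have colour $X$, start the run at $u_3$ or $v_4$, respectively. If neither has colour $X$, start it at $p_0$, so that $g_0<z$ holds. For $I_U$, use the first four vertices of the root path of $y$. For $I_V$, use $p_0\cdots p_4$ if $y$ has colour $U$, and $p_0w_1\cdots w_4$ if $y$ has colour $W$.
\end{proof}

\begin{theorem}\label{thm:small}
\rgphom($Q_1$) is NP-complete.
\end{theorem}
\begin{proof}
As in~\cite{GKS06}, we reduce from \textsc{Positive 1-in-3-Sat}. Given triples of Boolean variables, this NP-complete problem~\cite{S78} asks for an assignment with exactly one true variable in each triple.

First, the identity is the only n-homomorphism of $Q_1$ to itself. The root path of $v_8$ is fixed, being the only chain of nine vertices. The run $p_0w_1\cdots w_5$ is the only $6$-run, and $p_1\cdots p_4$ is the only $4$-run starting at $p_1$. Finally, $u_3\cdots u_7$ is the only chain of five vertices below $p_2$. By including a copy of $Q_1$ in the input, we therefore obtain, for each colour $X$, a variable $k_X$ that is always mapped to the representative of $X$.

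All variables named $y$, $z$ or $t$ below, with or without indices or primes, are required to have depth at least~$5$. They thus receive colours. We build gadgets $N_{XY}(y,z)$ expressing
\[
\text{$y$ has colour $X$}\iff\text{$z$ does not have colour $Y$}.
\]
For $X\neq Y$, let $Z$ be the third colour. Take a new variable $t$ with $J_Z(t,k_X)$, $J_X(y,t)$ and $J_Y(t,z)$. The first gadget restricts $t$ to the colours $X$ and $Y$, and the other two then give the equivalence. We also define $N_{UU}(y,z)$ as $N_{UV}(y,t)$, $N_{VW}(t,t')$ and $N_{WU}(t',z)$, with new variables $t,t'$. By Lemma~\ref{lem:gadgets}, each of these gadgets forces its equivalence, and is satisfiable for all representatives $y,z$ that obey it.

Now create a variable $z_i$ for the $i$th Boolean variable, and read it as true when its colour is not $U$. For each triple $\{i,j,k\}$, create a variable $y$ with
\[
N_{UU}(y,z_i),\qquad N_{VU}(y,z_j),\qquad N_{WU}(y,z_k).
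\]
In a solution, $y$ has exactly one colour, so exactly one of $z_i,z_j,z_k$ is true. Conversely, take an assignment with one true variable in each triple. Send the false variables to $u_7$ and the true ones to $v_8$. Send $y$ to $u_7$, $v_8$ or $w_5$ according to whether $z_i$, $z_j$ or $z_k$ is true. This extends to a solution.
\end{proof}

\section{Special cases that are in P}\label{sec:poly}

We next give a condition on the blocks of a tree that guarantees a set function. The \emph{ends} of a block $C$ are the $a^+$-arcs that start in $C$ and the leaves of $Q$ that lie in $C$. The \emph{base} of an end $e$ is the start of the arc, or the leaf itself, and $d(e)$ is the depth of the base. The end is \emph{under} a vertex $x\in C$ if its base is $x$ or is below $x$. Every vertex of $C$ has an end under it.

Let $T_e$ be the subtree into which $e$ leads, with $T_e=\emptyset$ if $e$ is a leaf. We call $e$ \emph{thin} if $T_e$ has no fork.

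\begin{definition}\label{def:sortable}
A block $C$ is \emph{sortable} if its ends can be listed as $e_1,\ldots,e_k$ so that:
\begin{itemize}
\item[(a)] for every $x\in C$, the ends under $x$ are consecutive;
\item[(b)] either $d(e_1)\geq\cdots\geq d(e_k)$, or $e_1$ is thin and $d(e_2)\geq\cdots\geq d(e_k)$.
\end{itemize}
\end{definition}

For descendant constraints alone, one can take the first vertex of a set in depth-first order, and for child constraints alone, the first in breadth-first order~\cite{GKS06}. Our set function combines the two: it selects the first branch and the least depth. The rule is reversed beyond a thin first end, where it selects the deepest vertex.

\begin{theorem}\label{thm:sortable}
If all blocks of a tree RGP $Q$ are sortable, then arc consistency solves \rgphom($Q$).
\end{theorem}
\begin{proof}
We construct a set function by induction on the size of $Q$, and conclude by Theorem~\ref{thm:AC}. Let $C$ be the block of the root, with its ends listed as in Definition~\ref{def:sortable}. Each nonempty $T_e$ has a set function $F_e$. Let $S=T_{e_1}$ if $e_1$ is thin, and $S=\emptyset$ otherwise.

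For $x\in T_{e_j}$, let $i(x)=j$. For $x\in C$, let $i(x)$ be the least $j$ such that $e_j$ is under $x$. Note that $x<y$ implies $i(x)\leq i(y)$. For a nonempty set $X$, let $i(X)=\min_{x\in X}i(x)$ and $e(X)=e_{i(X)}$. Define $F(X)$ by the first of the following rules that applies.
\begin{enumerate}
\item If $X$ meets $S$, take the deepest vertex of $X\cap S$.
\item If $X$ meets $C$, let $h(X)$ be the least depth in $X\cap C$. Take the vertex of depth $h(X)$ on the root path of the base of $e(X)$.
\item Otherwise, take $F_{e(X)}(X\cap T_{e(X)})$.
\end{enumerate}
For Rule~2 we need $d(e(X))\geq h(X)$. This is clear if some vertex of $X\cap C$ attains $i(X)$. If none does, then $X$ meets $T_{e(X)}$ but not $S$, so $e(X)$ is not a thin first end. Condition~(b) then gives $d(e(X))\geq d(e_{i(x)})\geq h(X)$ for any $x\in X\cap C$.

\medskip
\noindent\emph{Descendant constraints.} Suppose that $X<Y$. If $X$ uses Rule~1, then $F(X)$ has a descendant in $Y\cap S$, and $F(X)<F(Y)$ because $S$ is a path. If $X$ uses Rule~3, then $Y$ avoids $C$ and meets the same subtrees $T_e$ as $X$. Moreover, $X\cap T_e<Y\cap T_e$ for each of them, so the claim follows by induction.

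Suppose that $X$ uses Rule~2. Choose $x\in X$ with $i(x)=i(X)$, and $y\in Y$ with $x<y$. Then $F(X)\leq x<y$, so both $e(X)$ and $e_{i(y)}$ are under $F(X)$. Since $i(X)\leq i(Y)\leq i(y)$, condition~(a) shows that $e(Y)$ is under $F(X)$ as well. If $Y$ uses Rule~1 or~3, then $F(Y)\in T_{e(Y)}$, and we are done. Otherwise, $F(X)$ and $F(Y)$ both lie on the root path of the base of $e(Y)$. Each vertex of $Y\cap C$ is below a vertex of $X\cap C$, so $h(X)<h(Y)$, and again $F(X)<F(Y)$.

\medskip
\noindent\emph{Child constraints.} Suppose that $X\to Y$. Then $X<Y$, and the two sets use the same rule because $a$-arcs stay within blocks. Under Rule~1, the set $Y\cap S$ is obtained by moving each vertex of $X\cap S$ along an $a$-arc of the path $S$, so $F(X)\to F(Y)$. Under Rule~2, we have $F(X)<F(Y)$ within $C$ and $h(Y)=h(X)+1$, so $F(X)\to F(Y)$. Under Rule~3, we use the induction hypothesis.
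\end{proof}

\begin{corollary}\label{cor:tame}
Arc consistency solves \rgphom($Q$) for every tree RGP $Q$ of tame shape, and in particular whenever $Q$ has at most three leaves.
\end{corollary}
\begin{proof}
We show that each block $C$ is sortable. If $C$ has at most one fork, then each of its vertices has one end or all ends under it. Every ordering satisfies~(a), and we sort by depth. Otherwise, the shape is not $S_k$, and $C$ contains the topmost fork of $Q$.

If the shape is $(S_k,S_1)$, the branch leading to the single leaf contains exactly one end of $C$, which is thin. List it first and sort the others by depth.

For the two remaining shapes, divide the ends into two groups of size at most two. For $(S_2,S_2)$, the groups are given by the two branches at the topmost fork. For $(S_2,S_1,S_1)$, they are the two ends under the lower fork and the two other ends. Listing one group after the other always satisfies~(a), and both ends in a group of size two are thin. Start with a group that contains a deepest end, and put that end last in its group. Then list the other group by non-increasing depth. This satisfies~(b).
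\end{proof}

\begin{corollary}\label{cor:one}
Arc consistency solves \rgphom($Q$) for every tree RGP $Q$ with at most one arc labeled $a^+$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:core}, we may assume that $D(Q)$ is a core. Let $x$ be a fork in a block $C$. A \emph{branch} at $x$ is an arc leaving $x$ together with the subtree into which it leads. Call it \emph{plain} if it has no $a^+$-arc.

The deepest leaf of a plain branch is strictly deeper than every end $e$ of $C$ in another branch at $x$. Otherwise, the plain branch could be folded, preserving depths, onto the run from $x$ to the base of $e$. So no fork has two plain branches, and hence plain branches contain no forks.

Thus all forks lie on the path leading to the $a^+$-arc. Each has exactly one branch off that path, which is a run whose leaf is deeper than all other ends under the fork. List the ends of $C$ by decreasing depth. The ends under any vertex then form a singleton or a final segment, so $C$ is sortable.
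\end{proof}

\section{NP-complete targets for all other shapes}\label{sec:shapes}

We now show that the list of shapes in Corollary~\ref{cor:tame} is complete. Let $T$ be a tree RGP with only $a$-arcs, with leaf set $\Lambda$ and maximum depth $H$. For $0\leq h\leq H$, define
\begin{align*}
E_h&=\{(\ell,m)\in\Lambda^2:\ \ell=m,\text{ or $\ell$ and $m$ have a common ancestor of depth at least }h\},\\
R_h&=\{(\ell,m)\in\Lambda^2:\ \ell=m\text{ or }d(\ell)\geq h\}.
\end{align*}
Let $\mathcal L(T)$ be the structure on $\Lambda$ with these binary relations and with all nonempty subsets of $\Lambda$ as unary relations.

\begin{lemma}\label{lem:tails}
One can hang a tail from each leaf of $T$ so that, for the resulting tree RGP $Q$, the problem \HOM($\mathcal L(T)$) reduces in polynomial time to \rgphom($Q$).
\end{lemma}
\begin{proof}
Let $\Lambda_1,\ldots,\Lambda_s$ be the nonempty subsets of $\Lambda$. For $i=s,\ldots,1$, put
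\[
r_i=H+1+i,\qquad n_i=1+\sum_{j>i}n_jr_j,
\]
and let $\tau_i$ be the type consisting of $n_i$ entries equal to $r_i$. The type of the tail hung from $\ell$ is $(H+1,1)$, followed by all $\tau_i$ with $\ell\in\Lambda_i$. Let $\hat\ell$ be the vertex that forms the second block of this tail.

Given an instance of \HOM($\mathcal L(T)$), require each of its variables to have depth at least $H+1$. Replace its constraints as follows, with new auxiliary variables each time.
\begin{itemize}
\item For $y\in\Lambda_i$, require $\tau_i$ below $y$.
\item For $E_h(y,z)$, add $g$ with $d(g)\geq h$, $g<y$ and $g<z$.
\item For $R_h(y,z)$, add $g_0\to\cdots\to g_h$ with $g_h<y$ and $g_0<z$.
\end{itemize}

Given a solution of the original instance, replace each value $\ell$ by $\hat\ell$. The depth requirements hold, and a path of type $\tau_i$ lies below $\hat\ell$ whenever $\ell\in\Lambda_i$. If the two variables of a binary constraint have the same value, place its auxiliary variables in the first block of that tail, using the last vertex of the block for $g$. If they have different values, use their deepest common ancestor for $E_h$. For $R_h$, use the first $h+1$ vertices of the root path of the value of $y$.

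Conversely, a solution of the new instance sends each original variable $y$ into a tail. Let $\lambda(y)$ be the leaf of $T$ from which this tail hangs. We check that $\lambda$ is a solution of the original instance.

A path of type $\tau_i$ below $y$ is mapped injectively into those blocks of the tail that have at least $r_i$ vertices. If $\lambda(y)\notin\Lambda_i$, these blocks all come from types $\tau_j$ with $j>i$. They have fewer than $n_i$ vertices in total, which is too few. In the gadget for $E_h$, if $\lambda(y)\neq\lambda(z)$, then $g$ is mapped to a common ancestor of these two leaves. In the gadget for $R_h$, the run is mapped into the root path of the image of $y$. If $d(\lambda(y))<h$, it does not fit in $T$, so it lies in the tail, and $g_0<z$ forces $\lambda(z)=\lambda(y)$.
\end{proof}

A \emph{cluster} of $T$ is the set of leaves below a fork. If the fork has depth $h$, its cluster is a class of the equivalence relation $E_h$.

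\begin{lemma}\label{lem:switches}
Suppose that $T$ has clusters $K,K'$ and leaves $A,B,X,Y_1,Y_2,Z$, not necessarily distinct, such that:
\begin{itemize}
\item[(a)] $A\neq X$, both are in $K$, $Z\notin K$, and $d(A),d(X)<d(Z)$;
\item[(b)] $Y_1\neq Y_2$, neither is in $K'$, $A,B\in K'$, and $d(A)<d(Y_i)<d(B)$ for $i=1,2$.
\end{itemize}
Then \HOM($\mathcal L(T)$) is NP-complete.
\end{lemma}
\begin{proof}
Let $t$ range over $\{A,Z\}$. For $z,z'\in\{A,X\}$, let $G_Z(t,z,z')$ consist of a new variable $x$ with
\[
x\in\{A,X,Z\},\qquad E(t,x),\qquad R_{d(Z)}(x,z),\qquad R_{d(Z)}(x,z'),
\]
where $E$ is a relation $E_h$ that has $K$ as a class. If $t=Z$, it is satisfied by $x=Z$. If $t=A$, then $x$ can be either of $A$ and $X$ but not $Z$, and the last two constraints say that $z=x=z'$. So $G_Z$ expresses ``$t=Z$ or $z=z'$''.

For $z,z'\in\{Y_1,Y_2\}$, let $G_A(t,z,z')$ consist of new variables $y\in\{A,Y_1,Y_2\}$ and $x\in\{B,Y_1,Y_2\}$ with
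\[
R_{d(A)+1}(y,t),\qquad E'(y,x),\qquad R_{d(B)}(x,z),\qquad R_{d(B)}(x,z'),
\]
where $E'$ is a relation $E_h$ that has $K'$ as a class. If $t=A$, it is satisfied by $y=A$ and $x=B$. If $z=z'$, it is satisfied by $y=x=z$. If $z\neq z'$, the constraints force $x=B$, then $y=A$, and then $t=A$. So $G_A$ expresses ``$t=A$ or $z=z'$''.

Let $c\in\{A,Z\}$. Impose $G_c(t_i,z_{i-1},z_i)$ for $i=1,2,3$, where $z_0,\ldots,z_3$ are new variables over the appropriate two-element set, and fix $z_0$ and $z_3$ to different values. This is satisfiable exactly when some $t_i$ equals $c$. Doing this for both values of $c$ expresses that $t_1,t_2,t_3$ are not all equal. We obtain a reduction from \textsc{Positive Not-All-Equal 3-Sat}, which is NP-complete~\cite{S78}.
\end{proof}

\begin{theorem}\label{thm:shapes}
Let $\sigma$ be a shape. If $\sigma$ is tame, then \rgphom($Q$) is polynomial for every tree RGP $Q$ of shape $\sigma$, even when $Q$ is part of the input. Otherwise, \rgphom($Q$) is NP-complete for some tree RGP $Q$ of shape $\sigma$.
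\end{theorem}
\begin{proof}
The first part follows from Corollary~\ref{cor:tame}. Suppose that $\sigma$ is not tame. By subdividing the arcs that enter its leaves, we can obtain a tree $T$ of shape $\sigma$ whose leaf depths are in any prescribed order. Hanging tails from the leaves preserves the shape. By Lemma~\ref{lem:tails}, it thus suffices to meet the conditions of Lemma~\ref{lem:switches}.

Suppose first that a directed path of $\sigma$ contains three forks. Then there are clusters $K'\subsetneq K\subsetneq\Lambda$. Choose distinct $A,B\in K'$, a leaf $X\in K\setminus K'$ and a leaf $Z\notin K$. Put $Y_1=X$ and $Y_2=Z$, and arrange that
\[
d(A)<d(X)<d(Z)<d(B).
\]

Otherwise, every subtree at the root of $\sigma$ is some $S_k$. As $\sigma$ is not itself an $S_k$, some child of the root is a fork. Let $K=K'$ be its cluster. As $\sigma$ is not $(S_k,S_1)$, at least two leaves lie outside $K$. As $\sigma$ is neither $(S_2,S_2)$ nor $(S_2,S_1,S_1)$, it has at least five leaves. This leaves two cases.

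If $|K|\geq3$, choose distinct $A,B,X\in K$ and distinct $Y_1,Y_2\notin K$. Put $Z=Y_1$, and arrange that
\[
d(A)=d(X)<d(Y_1)=d(Y_2)<d(B).
\]
If $|\Lambda\setminus K|\geq3$, choose distinct $A,B\in K$ and distinct $Y_1,Y_2,Z\notin K$. Put $X=B$, and arrange that
\[
d(A)<d(Y_1)=d(Y_2)<d(B)<d(Z).\qedhere
\]
\end{proof}

\section{A dichotomy for all directed trees}\label{sec:dichotomy}

\subsection{Path consistency or NP-completeness}

We now turn from shapes to individual trees. By Theorem~\ref{thm:affine}, the only possible obstacle to path consistency, in the presence of a WNU polymorphism, is that the tree expresses linear equations. We show that a tree with such a polymorphism cannot do so.

\begin{theorem}\label{thm:dichotomy}
Let $Q$ be a tree RGP. If the core of $D(Q)$ has a WNU polymorphism, then path consistency solves \rgphom($Q$). Otherwise, \rgphom($Q$) is NP-complete. Given $Q$, one can decide in polynomial time whether the core has such a polymorphism.
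\end{theorem}
\begin{proof}
By Lemma~\ref{lem:core}, we may assume that $D=D(Q)$ is a core. The NP-complete case is Theorem~\ref{thm:noWNU}. Suppose, for a contradiction, that $D$ has a WNU polymorphism but path consistency does not solve \HOM($D^*$). Take $B$, $\Gamma$ and $\pi$ from Theorem~\ref{thm:affine}, and let
\[
M=\{(\gamma_1,\gamma_2,\gamma_3)\in\Gamma^3:\ \gamma_1+\gamma_2+\gamma_3=0\}.
\]
By Theorem~\ref{thm:affine}(a), the preimage of $M$ in $B^3$ is preserved by all idempotent polymorphisms, so it is definable. Take a definition with free variables $x_1,x_2,x_3$, and remove its equalities by merging variables. The free variables stay distinct, since no two coordinates agree on all of $M$.

We obtain a system of constraints $x\to y$ and $x<y$, with a definable list $L(x)$ of allowed values for each variable, where we may assume that $L(x_i)\subseteq B$. Call $(\pi s(x_1),\pi s(x_2),\pi s(x_3))$ the \emph{trace} of a solution $s$. The set of traces is $M$. Keeping the constraints fixed, choose lists with all these properties and with least total size.

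\medskip
\noindent\emph{Step 1: the lists are absorption-free.} Every value in a list occurs in a solution, since the values that occur form a definable set. Also, $\pi(L(x_i))=\Gamma$, so $L(x_i)=B$ by Theorem~\ref{thm:affine}(b).

Suppose that $L'$ absorbs $L(x)$ by means of $f$, and let $\alpha_1,\ldots,\alpha_n$ be the endomorphisms associated with $f$. Let $N\neq\emptyset$ be the set of traces of solutions with $s(x)\in L'$. Take such a solution $s$, with trace $\mu$, and take any $\nu\in M$. Some solution $s'$ has trace $\mu+\nu$. Apply $f$ pointwise with $s'$ in position $i$ and $s$ in all other positions. The result is a solution with trace $\mu+\alpha_i\nu$, and its value at $x$ is in $L'$.

Hence $N$ is closed under adding each $\alpha_i\nu$, and so under adding their sum $\nu$. It follows that $N=M$, and minimality gives $L'=L(x)$.

\medskip
\noindent\emph{Step 2: a constraint that matters keeps its variables in one branch.} Call a constraint between $x$ and $y$ \emph{active} if it fails for some pair in $L(x)\times L(y)$. Let $m(x)$ be the deepest vertex $p$ such that $p\leq b$ for all $b\in L(x)$. We claim that for an active constraint $x<y$ or $x\to y$:
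\begin{quote}
$m(x)=m(y)$, this vertex is in neither list, and every solution sends $x$ and $y$ into the subtree of the same child of $m(x)$.
\end{quote}
Put $p=m(x)$, and suppose that $p\in L(x)$. By Step~1, the bipartite graph of the constraint on $L(x)$ and $L(y)$ has no isolated vertex. If the constraint is $x<y$, then $p$ is adjacent to all of $L(y)$, so this graph is connected. By Theorem~\ref{thm:absorption}, the constraint is not active.

If the constraint is $x\to y$, every element of $L(x)$ has an outgoing $a$-arc. The order $\leq$ on $L(x)$ is therefore definable:
\[
b\leq b'\iff\exists c\ (b'\to c\text{ and }b<c).
\]
Its bipartite graph is connected, as the order is reflexive and has least element $p$. By Theorem~\ref{thm:absorption} it is all of $L(x)^2$, so $L(x)=\{p\}$. Again the constraint is not active.

Thus $p\notin L(x)$, and $L(x)$ meets the subtrees of at least two children of $p$. Each pair allowed by the constraint lies within one of these subtrees. Hence $L(y)$ lies in their union and meets exactly the same ones as $L(x)$. The claim follows.

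\medskip
\noindent\emph{Step 3: the contradiction.} Consider the undirected graph on the variables whose edges are the active constraints. Suppose that $x_1$ is connected to $x_j$ for some $j\in\{2,3\}$, and put $p=m(x_1)$. By Step~2, applied along a connecting path, $p\notin B$ and every solution sends $x_1$ and $x_j$ into the same set
\[
B_c=\{b\in B:\ c\leq b\},\qquad\text{$c$ a child of $p$}.
\]
These sets are proper subsets of $B$. To see that they are definable, take an active constraint involving $x_1$. If $x_1$ is its first variable, then $B$ contains no leaf, so
\[
B_c=\{b\in B:\ \exists b'\ (b<b'\text{ and }c<b')\}.
\]
If $x_1$ is its second variable, then every element of $B$ has a proper ancestor below $p$, so $B_c=\{b\in B:c<b\}$. By Theorem~\ref{thm:affine}(b), the map $\pi$ is constant on each $B_c$. Coordinates $1$ and $j$ therefore agree on all of $M$, which is false.

So the component of $x_1$ contains neither $x_2$ nor $x_3$. Take $\gamma\neq0$ in $\Gamma$. Use a solution with trace $(\gamma,-\gamma,0)$ on this component, and a solution with trace $(0,0,0)$ on all other variables. No constraint between the two parts is active, so the result is a solution. Its trace $(\gamma,0,0)$ is not in $M$, a contradiction. Hence path consistency solves \HOM($D^*$), and in particular \HOM($D$).

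\medskip
\noindent\emph{Testing the criterion.} By what we have proved, $D$ has a WNU polymorphism if and only if it has a pair $f,g$ as in Theorem~\ref{thm:34}. We search for such a pair by a known self-reduction~\cite{Ba16,CL17}. The pairs are the solutions of an instance of \HOM($D^*$) whose variables are the triples and quadruples of vertices, merged according to the required identities. Fix these variables one by one, each to a value for which path consistency does not reject. If all variables get fixed, the result is a solution. If a solution exists, then path consistency solves \HOM($D^*$), so the process never gets stuck. It takes time polynomial in the size of $Q$.
\end{proof}

The proof is unchanged if $D(Q)$ has additional unary relations, since these only affect the initial lists. The dichotomy therefore also holds for conjunctive queries with the child and descendant axes over a fixed vertex-labeled tree, the setting of~\cite[Theorem~5.1]{GKS06}.

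\subsection{Arc consistency is not enough}

All polynomial cases in Section~\ref{sec:poly} are solved by arc consistency. We show that this is not true of all polynomial trees.

Let $C$ be the subtree of $Q_1$ on $p_0,\ldots,p_4,v_2,v_3,w_1,\ldots,w_4$. We obtain $Q_2$ by hanging four tails $U,V,W,O$ from $C$, as follows.
\begin{center}
\begin{tabular}{@{}cclc@{}}
\toprule
\textbf{Tail} & \textbf{Hung from} & \textbf{Type} & \textbf{Depth of its leaf}\\
\midrule
$U$ & $p_2$ & $(15)$ & 17\\
$V$ & $v_3$ & $(6,1^{23})$ & 32\\
$W$ & $w_4$ & $(2^{14})$ & 32\\
$O$ & $p_4$ & $(1,2^5,1^{16})$ & 31\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:notAC}
\rgphom($Q_2$) is solved by path consistency, but not by arc consistency.
\end{theorem}
\begin{proof}
\emph{Arc consistency fails.} Regard the tails $U,V,W$ as colours, and let their leaves $\ell_U,\ell_V,\ell_W$ be the representatives. If $u_3$ and $v_4$ denote the first vertices of $U$ and $V$, the proof of Lemma~\ref{lem:gadgets} applies to $Q_2$ without change.

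A variable can be confined to any two colours while still allowing both representatives. For $U$ and $V$, require $(6)$ above it. For $V$ and $W$, require depth at least~$32$. For $U$ and $W$, require $(2^8)$ above it: the maximum numbers of vertex-disjoint $a$-arcs above the leaves of $U,V,W,O$ are $8,5,15,7$, respectively.

Suppose that $Q_2$ has a set function $F$. Then $f(x,y)=F(\{x,y\})$ is a commutative polymorphism, so it preserves every relation expressed by a gadget. In particular, for distinct colours $X$ and $Y$, the vertex $f(\ell_X,\ell_Y)$ lies in $X$ or in $Y$. Say that this colour \emph{wins} the pair $\{X,Y\}$.

Let $Z$ be the third colour. The gadget $J_X$ is satisfiable on $(\ell_X,\ell_X)$ and on $(\ell_Y,\ell_Z)$, and hence on $(f(\ell_X,\ell_Y),f(\ell_X,\ell_Z))$. So $X$ wins both or neither of its pairs. Each colour thus wins an even number of pairs, whereas there are three pairs in total. This contradiction and Theorem~\ref{thm:AC} prove the claim.

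\medskip
\noindent\emph{Path consistency succeeds.} We construct an idempotent ternary polymorphism $f$ that is invariant under permutations of its arguments. Composing it with a retraction gives a WNU polymorphism of the core, so Theorem~\ref{thm:dichotomy} applies.

First we define a homomorphism $g$ of $U\times V\times W$ to $O$. Number the vertices of each tail $1,2,\ldots$ from the top, and put
\[
g(j,i,k)=
\begin{cases}
2i & \text{if $i\leq6$ and $k$ is odd},\\
2i-1 & \text{if $i\leq6$ and $k$ is even},\\
12+j & \text{if $i>6$}.
\end{cases}
\]
If all three arguments increase, so does the value. If all three move along $a$-arcs, then $i\leq5$ and $k$ is odd, so the value moves from $2i$ to $2i+1$. This is an $a$-arc of $O$.

For three tails, let $\mu$ return the one that occurs at least twice, or $O$ if they are distinct. Call two tails \emph{$h$-equivalent} if they are equal or lie below a common vertex of $C$ of depth $h$. Every class other than that of $O$ is a singleton. Since $\mu$ returns a tail $X\neq O$ exactly when at least two arguments equal $X$, it preserves $h$-equivalence.

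A \emph{direction} of a vertex is a tail that contains it or lies below it. Given $x,y,z$, choose a direction for each, and let $X$ be the value of $\mu$ on these directions. Define $f(x,y,z)$ by the first rule that applies, counting arguments with multiplicity.
\begin{enumerate}
\item If a tail contains at least two arguments, take the second deepest argument in that tail.
\item If some argument is in $C$, let $h$ be the least depth of such an argument. Take the vertex of depth $h$ above $X$.
\item Otherwise the arguments are in three different tails. Take the argument in $O$ if there is one. If not, apply $g$ to the arguments in the order $U,V,W$.
\end{enumerate}
The vertex in Rule~2 exists in $C$. For $X=O$, this holds because $h\leq4$. For $X\neq O$, two arguments have direction $X$, and as Rule~1 does not apply, one of them is in $C$, at depth at least $h$. The vertex does not depend on the chosen directions, since all directions of any one argument are $h$-equivalent. Clearly, $f$ is idempotent and invariant under permutations of its arguments. Under every rule, its value is in $X$ or above $X$.

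Suppose that $x<x'$, $y<y'$ and $z<z'$. Directions of $x',y',z'$ are also directions of $x,y,z$, so the two values of $f$ lie on one directed path. We check that the second is deeper. If the first triple uses Rule~1 or~3, the second uses the same rule, and the value moves down. If the first uses Rule~2, then either the second uses Rule~2 with a larger $h$, or its value is in a tail.

Finally, suppose that $x\to x'$, $y\to y'$ and $z\to z'$. No argument changes block, so both triples use the same rule. Under Rule~1, the selected argument moves along its own $a$-arc. Under Rule~2, the value moves down one step within $C$. Under Rule~3, the value follows the argument in $O$ or the homomorphism $g$. Hence $f$ is a polymorphism.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For arc-labels in $\{a,a^+\}$, and unless P${}={}$NP, the polynomial-time result of~\cite{source} for directed paths extends to all trees of a given shape exactly when that shape is tame. Hardness first appears with four leaves and two $a^+$-arcs, and path consistency solves every tree target that is not NP-complete.

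Our test for an individual tree runs in polynomial time, but it is algebraic. Is there a description of the polynomial trees by forbidden configurations? By Theorem~\ref{thm:notAC}, it would have to cover trees whose cores have a block that is not sortable. Also, we have not shown that $Q_1$ has the fewest possible vertices. What are the least order and the least height of an NP-complete tree RGP?

\end{document}
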